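\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Convergence Proof for Accelerated Stochastic\\ Block Coordinate Descent with Stale Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asynchronous Wasserstein barycenter algorithm of Zhang, Qian and Xie is derived from ASBCDS, an accelerated stochastic block coordinate method that reads outdated variables. We give a short, self-contained proof of their convergence theorem for ASBCDS. The objective is linearized only where the gradient was computed, which leaves one error term. That term is bounded by following the effect of a single update through a scalar recursion. The proof allows a larger learning rate and more noise than the original, and it removes the delay from the variance term of the sample complexity.
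\end{abstract}

\section{Introduction}
The semi-discrete Wasserstein barycenter problem asks for a discrete measure $\nu$, with prescribed support, that solves
\[
\min_\nu\ \sum_{i=1}^m \mathcal W_\beta(\mu_i,\nu).
\]
Here $\mathcal W_\beta$ is the entropy regularized transport cost and $\mu_i$ is held by node $i$ of a network. Dvurechenskii et al.\ \cite{DDGUN} solve the dual problem by a synchronous accelerated method. To avoid synchronization, Zhang, Qian and Xie \cite{ZQX} introduced ASBCDS, which updates one of $m$ blocks at a time using information up to $\tau\le m$ iterations old. Their main theorem \cite[Theorem 2]{ZQX} states that, for an $L$-smooth objective and gradient variance $\sigma^2$, accuracy $\epsilon$ is reached with
\begin{equation}\label{rates}
\OM\Big(\frac{m\tau\sqrt L}{\sqrt\epsilon}\Big)\ \text{iterations and}\quad
\OM\Big(\frac{m\tau\sqrt L}{\sqrt\epsilon}+\frac{m\tau^2\sigma^2}{\epsilon^2}\Big)\ \text{stochastic partial gradients.}
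\end{equation}

Their five-step proof builds on the momentum compensation of Fang, Huang and Lin \cite{FHL}, who showed that a compensated stale point differs from the current one only through recent updates. The proof computes this difference by unrolling a two-term recurrence into nested sums of products. It then expands the objective at the current point, although the gradient was computed at the stale one. This produces three cross terms and two auxiliary constants to tune.

Among other works, the closest to ours in technique is that of Kluger, Attia and Koren \cite[Section 4.1]{KAK}. For full gradients delayed by one step, they apply both smoothness and convexity at the query point, and absorb the error in the negative terms of the accelerated estimate. We use this device too. It is related to the treatment of gradients at shifted points by Devolder, Glineur and Nesterov \cite{DGN}. The analysis in \cite{KAK} does not cover random blocks or delays that vary with the block and the iteration. Different asynchronous accelerated coordinate methods are analyzed in \cite{CT,HFY}, and fixed delays in \cite{GRAB}, all without gradient noise.

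This paper makes two contributions.
\begin{itemize}
\item We prove the main theorem of \cite{ZQX} for the same algorithm under weaker hypotheses (Theorem~\ref{main}). The nested sums are replaced by one observation: the weight of an update in the iterate starts at $1$ and grows by at most $1/m$ per iteration. Sampling and noise are handled by an exact second-moment identity, so no cross term has to be estimated.
\item We obtain two sharper bounds. The same proof removes the factor $\tau^2$ in \eqref{rates}. A separate short argument reduces the remaining factor $\tau$ to $\sqrt\tau$ (Theorem~\ref{sqrt}).
\end{itemize}
Our potential function is the standard one for accelerated coordinate descent \cite{FR}. The view of compensation as a run without gradients appears in the appendix of \cite{ZQX}, where it is used to compare two implementations. Iterates are also written as superpositions of past updates in \cite{CT}.

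\section{Notation and Preliminaries}
Vectors have $m$ blocks, $x^{[p]}$ is block $p$ of $x$, and all norms are Euclidean. Throughout, $\varphi$ is convex and $L$-smooth and has a minimizer $\eta^*$. Thus its tangent plane $\ell(x)=\varphi(\omega)+\langle\nabla\varphi(\omega),x-\omega\rangle$ at any point $\omega$ satisfies
\begin{equation}\label{tangent}
\ell(x)\le\varphi(x)\le\ell(x)+\tfrac L2\|x-\omega\|^2 .
\end{equation}
We write $\nabla\phi(\omega,\xi)$ for an unbiased estimate of $\nabla\varphi(\omega)$.

\subsection{The Decentralized Problem and Its Dual}
The barycenter problem can be written as the minimization of a closed $\mu$-strongly convex function $F$ subject to $\sqrt W x=0$, where $W$ is the block Laplacian of the network \cite{DDGUN,ZQX}. The dual objective is
\[
\varphi(\eta)=\max_x\ \langle\eta,\sqrt Wx\rangle-F(x).
\]
It is convex and smooth with $L=\lambda_{\max}(W)/\mu$. Its gradient is $\sqrt W x(\eta)$, where $x(\eta)$ is the maximizer. Hence $x^*=x(\eta^*)$ is feasible and optimal, and $\varphi(\eta^*)=-F(x^*)$. This structure is needed only for Corollary~\ref{primal}.

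\section{Algorithms and Convergence Analyses}
We first state ASBCDS and give the complete proof of its convergence. We then show that the same proof covers its practical implementation.

\subsection{Accelerated Block Coordinate Descent with Stale Information}
Algorithm~\ref{alg} is Algorithm 1 of \cite{ZQX}, indexed so that iteration $k$ produces $\eta_k$. The listing in \cite{ZQX} prints $\theta_1=1/n$; we use the value $1/m$ on which its analysis is based.

\begin{algorithm}[ht]
\caption{ASBCDS \cite{ZQX}}\label{alg}
\textbf{Input}: $\eta_0=\zeta_0$, $\theta_1=1/m$, learning rate $\gamma>0$.
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE $\lambda_k=\theta_k\zeta_{k-1}+(1-\theta_k)\eta_{k-1}$.
\STATE Read each block $p$ from an earlier iteration $j=j_p(k)$. With $d_l=\theta_{l+1}(1-\theta_l)/\theta_l$, set
\[
\omega_k^{[p]}=\eta_j^{[p]}+\sum_{i=j}^{k-1}d_j\cdots d_i\,(\lambda_j-\eta_{j-1})^{[p]}
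\qquad(\omega_k^{[p]}=\eta_0^{[p]}\text{ if }j=0).
\]
\STATE Draw $i_k$ and $\xi_k$. Let $g_k$ equal $\nabla\phi(\omega_k,\xi_k)$ on block $i_k$ and zero elsewhere.
\STATE $\zeta_k=\zeta_{k-1}-\frac{\gamma}{m\theta_k}g_k$ and $\eta_k=\lambda_k+m\theta_k(\zeta_k-\zeta_{k-1})=\lambda_k-\gamma g_k$.
\STATE $\theta_{k+1}=\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)/2$.
\ENDFOR
\end{algorithmic}
\textbf{Output}: $\eta_K$.
\end{algorithm}

We make explicit the model used in the proof in \cite{ZQX}. The delays satisfy $1\le k-j_p(k)\le\tau$. Let $\F_k$ contain everything determined before $(i_k,\xi_k)$ is drawn, including the indices $j_p(k)$. Given $\F_k$, the block $i_k$ is uniform and independent of $\xi_k$, and $\nabla\phi(\omega_k,\xi_k)$ has mean $\nabla\varphi(\omega_k)$. The delays may depend on the past in any way. Put
\[
s_k^2=\E\|\nabla\phi(\omega_k,\xi_k)-\nabla\varphi(\omega_k)\|^2,\qquad
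R=\|\eta_0-\eta^*\|,\qquad
D=\varphi(\eta_0)-\varphi(\eta^*)+\frac{R^2}{2\gamma}.
\]
We assume $0<\epsilon\le D$, since for $\epsilon>D$ the starting point is already accurate enough.

\begin{lemma}\label{theta}
Let $a_k=1/\theta_k$ for $k\ge1$ and $a_0=\sqrt{m^2-m}$. Then $a_k^2-a_k=a_{k-1}^2$ and $\frac12\le a_k-a_{k-1}\le1$ for all $k\ge1$.
\end{lemma}
\begin{proof}
The identity holds by definition for $k=1$. For $k\ge2$ it restates $\theta_k^2=(1-\theta_k)\theta_{k-1}^2$, the equation solved in line 6. It gives $a_k>a_{k-1}$ and $a_k-a_{k-1}=a_k/(a_k+a_{k-1})\in[\frac12,1]$.
\end{proof}

\begin{theorem}\label{main}
Suppose that $\tau\le m$, that $(1+4\tau)^2L\gamma\le1$, and that $s_k^2\le m\theta_k\epsilon/(2\gamma)$ for all $k$. Then for every $K\ge1$,
\begin{equation}\label{bound}
\E\varphi(\eta_K)-\varphi(\eta^*)\le m^2\theta_K^2D+\frac\epsilon2,
\qquad\text{and}\qquad D\le\frac{R^2}{\gamma}.
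\end{equation}
In particular, the expected error is at most $\epsilon$ for all $K\ge K_\epsilon=\lceil m\sqrt{8D/\epsilon}\,\rceil$. If a single stochastic gradient has variance at most $\sigma^2$, then mini-batches meet the condition on $s_k$ for $K_\epsilon$ iterations using at most $K_\epsilon+32m\sigma^2R^2/\epsilon^2$ stochastic partial gradients.
\end{theorem}

\begin{proof}
\textbf{Step 1: the effect of staleness.}
We show that every run satisfies
\begin{equation}\label{stale}
\sum_{k=1}^Ka_k^2\|\eta_k-\omega_k\|^2\le(1+4\tau)^2\gamma^2\sum_{k=1}^Ka_k^2\|g_k\|^2 .
\end{equation}
Regard the $g_h$ as arbitrary inputs. Lines 2 and 5 are linear with scalar coefficients, so
\begin{equation}\label{super}
\eta_k=\eta_0-\gamma\sum_{h=1}^kc_{h,k}\,g_h
\end{equation}
for scalars $c_{h,k}$ that do not depend on the inputs. To find $c_{h,k}$, start the scalar recursion at time $h$ from $\eta=1$ and $\zeta=1/(m\theta_h)\ge1$, and run it to time $k$ without further input. Each step $l>h$ moves $\eta$ a fraction $\theta_l\le\theta_h$ of the way to $\zeta$, so it increases $\eta$ by at most $\theta_h\zeta=1/m$. Therefore
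\[
c_{k,k}=1,\qquad 1\le c_{h,k}\le2\quad\text{whenever }0\le k-h\le m.
\]

Let $j=j_p(k)\ge1$, and replace the inputs $g_j,g_{j+1},\dots$ by zero. Then each step $l\ge j$ multiplies the gap $\zeta-\eta$ by $1-\theta_l$, so the increment of $\eta$ at step $l+1$ is $d_l$ times its increment at step $l$. The increment at step $j$ is $\lambda_j-\eta_{j-1}$. For these inputs, \eqref{super} thus reads
\[
\lambda_j+\sum_{i=j}^{k-1}d_j\cdots d_i\,(\lambda_j-\eta_{j-1})=\eta_0-\gamma\sum_{h=1}^{j-1}c_{h,k}\,g_h .
\]
We return to the actual run, where $\eta_j=\lambda_j-\gamma g_j$. Comparing with line 3 gives
\begin{equation}\label{missing}
(\omega_k-\eta_k)^{[p]}=\gamma\Big(\sum_{h=j}^kc_{h,k}\,g_h-g_j\Big)^{[p]}.
\end{equation}
For $j=0$ this holds by \eqref{super}, with the terms of index $0$ omitted. Inside the parentheses, $g_k$ has coefficient $1$ and the other gradients have coefficients in $[0,2]$.

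Put $b_{h,p}=a_h\|g_h^{[p]}\|$, and $b_{h,p}=0$ for $h\le0$. Each index $h$ in \eqref{missing} satisfies $a_k\le a_h+\tau\le2a_h$, because $a_h\ge m\ge\tau$. Hence
\[
a_k\|(\eta_k-\omega_k)^{[p]}\|\le\gamma\big(b_{k,p}+4b_{k-1,p}+\dots+4b_{k-\tau,p}\big).
\]
Take Euclidean norms over all pairs $(k,p)$ with $1\le k\le K$. Each shifted copy of $b$ has norm at most that of $b$, so the triangle inequality gives \eqref{stale}.

\medskip\noindent\textbf{Step 2: one iteration.}
Normalize $\varphi(\eta^*)=0$, write $\nabla_k=\nabla\varphi(\omega_k)$, and define
\[
V_k=a_k^2\varphi(\eta_k)+\frac{m^2}{2\gamma}\|\zeta_k-\eta^*\|^2 .
\]
All iterates are square integrable, by induction, since $\nabla\varphi$ is Lipschitz and $s_k<\infty$. We have
\[
\eta_k=(1-\theta_k)\eta_{k-1}+\theta_k\eta^*+\big[\theta_k(\zeta_{k-1}-\eta^*)-\gamma g_k\big].
\]
Apply \eqref{tangent} with $\omega=\omega_k$, using the upper bound at $\eta_k$ and the lower bound at $\eta_{k-1}$ and $\eta^*$. Since $\ell$ is affine,
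\[
\varphi(\eta_k)\le(1-\theta_k)\varphi(\eta_{k-1})+\langle\nabla_k,\theta_k(\zeta_{k-1}-\eta^*)-\gamma g_k\rangle+\frac L2\|\eta_k-\omega_k\|^2 .
\]
Multiply by $a_k^2$, use $a_k^2(1-\theta_k)=a_{k-1}^2$, and expand $\|\zeta_k-\eta^*\|^2$ by line 5. This yields
\[
V_k-V_{k-1}\le a_k\langle\nabla_k-mg_k,\zeta_{k-1}-\eta^*\rangle
+a_k^2\Big(\frac\gamma2\|g_k\|^2-\gamma\langle\nabla_k,g_k\rangle+\frac L2\|\eta_k-\omega_k\|^2\Big).
\]
Uniform sampling gives $\E[mg_k\mid\F_k]=\nabla_k$ and $m\E\|g_k\|^2=\E\|\nabla_k\|^2+s_k^2$. So the first term has mean zero, and $\E\langle\nabla_k,g_k\rangle=\E\|g_k\|^2-s_k^2/m$. Consequently,
\begin{equation}\label{one}
\E V_k-\E V_{k-1}\le\frac{a_k^2}2\,\E\big(L\|\eta_k-\omega_k\|^2-\gamma\|g_k\|^2\big)+\frac{\gamma a_k^2s_k^2}m .
\end{equation}

\medskip\noindent\textbf{Step 3: summation.}
Sum \eqref{one} over $k=1,\dots,K$. By \eqref{stale} and the condition on $\gamma$, the first terms on the right have a nonpositive sum. The last term is at most $a_k\epsilon/2$, and $\sum_{k=1}^Ka_k=a_K^2-a_0^2\le a_K^2$. Thus
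\[
a_K^2\,\E\varphi(\eta_K)\le\E V_K\le V_0+\frac{a_K^2\epsilon}2\le m^2D+\frac{a_K^2\epsilon}2 .
\]
Also $\varphi(\eta_0)\le LR^2/2\le R^2/(2\gamma)$, so \eqref{bound} is proved. Since $a_K\ge K/2$, the expected error is at most $\epsilon$ for $K\ge K_\epsilon$.

Finally, an average of $M_k=\max\{1,\lceil2\gamma\sigma^2a_k/(m\epsilon)\rceil\}$ independent samples meets the variance condition. For $K=K_\epsilon$ we have $a_K\le m+K-1\le4m\sqrt{D/\epsilon}$, and so
\[
\sum_{k=1}^KM_k\le K+\frac{2\gamma\sigma^2a_K^2}{m\epsilon}\le K+\frac{32m\sigma^2R^2}{\epsilon^2}.\qedhere
\]
\end{proof}

\begin{remark}[Theorem~\ref{main} contains Theorem 2 of \cite{ZQX}]
The hypotheses in \cite{ZQX} are $\tau\le m$,
\[
3L\gamma+12L\gamma\Big(\frac{\tau^2+\tau}m+2\tau\Big)^2\le1,
\qquad s_k^2\le\frac{mL\theta_k\epsilon}8 .
\]
They imply ours, since $(1+4\tau)^2\le3+48\tau^2$ and $L\le1/\gamma$. So \eqref{bound}, which is the final inequality of the proof in \cite{ZQX}, holds for every learning rate admitted there.

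As in \cite{ZQX}, the orders \eqref{rates} suppress $R$ and refer to a learning rate of the largest admissible order, $\gamma=\Theta(1/(L\tau^2))$. For such $\gamma$ we get $K_\epsilon=\OM(m\tau R\sqrt{L/\epsilon})$, and our sample count is that of \eqref{rates} without the factor $\tau^2$. The larger batches of \cite{ZQX} replace $2\gamma$ by $8/L$ in $M_k$. This multiplies the variance term by $4/(L\gamma)=\OM(\tau^2)$ and gives \eqref{rates} as stated. The numerical constant in $K_\epsilon$ is discussed in Appendix~\ref{constant}.
\end{remark}

The primal guarantee of \cite[Corollary 1]{ZQX} follows.

\begin{corollary}\label{primal}
Let $\varphi$ be the dual objective of Section 2.1. Under the hypotheses of Theorem~\ref{main}, every $K\ge K_\epsilon$ satisfies
\[
\E\|x(\eta_K)-x^*\|^2\le\frac{2\epsilon}\mu,\qquad
\E\|\sqrt Wx(\eta_K)\|^2\le\frac{2\lambda_{\max}(W)\epsilon}\mu .
\]
\end{corollary}
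\begin{proof}
The function maximized in the definition of $\varphi(\eta)$ is $\mu$-strongly concave and equals $\varphi(\eta^*)$ at $x^*$. Hence $\frac\mu2\|x(\eta)-x^*\|^2\le\varphi(\eta)-\varphi(\eta^*)$. For the second bound, take $\omega=\eta$ and $x=\eta-\nabla\varphi(\eta)/L$ in \eqref{tangent} to get $\|\nabla\varphi(\eta)\|^2\le2L(\varphi(\eta)-\varphi(\eta^*))$.
\end{proof}

Step 1 does not use the fact that recent updates tend to lie in different blocks. Using it gives the following improvement, proved in Appendix~\ref{sqrtproof}.

\begin{theorem}\label{sqrt}
Theorem~\ref{main} remains true with the learning rate condition $112(\tau+1)L\gamma\le1$. For the largest such $\gamma$, we have $K_\epsilon=\OM(mR\sqrt{\tau L/\epsilon})$.
\end{theorem}

\subsection{The Practical Implementation}
The implementation PASBCDS \cite[Algorithm 2]{ZQX} uses a change of variables from \cite{FR,FHL}. Starting from $u_0=\eta_0$ and $v_0=0$, and with $\delta_k=\gamma g_k/(m\theta_k)$, it sets
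\[
\omega_k^{[p]}=\big(u_{j_p(k)}+\theta_k^2v_{j_p(k)}\big)^{[p]},\qquad
u_k=u_{k-1}-\delta_k,\qquad
v_k=v_{k-1}+\frac{1-m\theta_k}{\theta_k^2}\,\delta_k .
\]
By Lemma~\ref{theta}, the vectors $\zeta_k=u_k$ and $\eta_k=u_k+\theta_k^2v_k$ obey lines 2 and 5 of Algorithm~\ref{alg}. Zero inputs leave $u$ and $v$ unchanged. So, with $j=j_p(k)$, block $p$ of $\omega_k$ is block $p$ of \eqref{super} with the terms $h>j$ deleted:
\[
(\omega_k-\eta_k)^{[p]}=\gamma\sum_{h=j+1}^kc_{h,k}\,g_h^{[p]} .
\]
This differs from \eqref{missing} only in the coefficient of $g_j$, which is now $0$. All the results above therefore hold for PASBCDS, and no equivalence theorem is needed.

\section{Conclusion}
The convergence of ASBCDS rests on two estimates. The usual accelerated potential, linearized at the query point, pays for $L\|\eta_k-\omega_k\|^2$ and gains $\gamma\|g_k\|^2$. The difference $\eta_k-\omega_k$ consists of at most $\tau+1$ recent updates, each of weight at most two, so the gain covers the cost when $\gamma$ is of order $1/(L\tau^2)$. Like the original theorem, our results concern the coordinate method itself. They do not cover the further approximation in the barycenter algorithm of \cite{ZQX}, which reuses gradients computed with old values of $\theta_k$.

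\appendix
\section{Appendix}
The proof of Theorem~\ref{main} does not use this appendix.

\subsection{Proof of Theorem~\ref{sqrt}}\label{sqrtproof}
Step 3 uses \eqref{stale} only in expectation. It therefore suffices to prove \eqref{stale} in expectation with $112(\tau+1)$ in place of $(1+4\tau)^2$.

Fix $k$ and let $H=\{\max(1,k-\tau),\dots,k\}$. For $h\in H$, let $r_h$ count the indices $l$ with $h<l\le k$ and $i_l=i_h$. Among the updates to any one block, the $r_h$ are distinct nonnegative integers. Since $\sum_{r\ge0}\frac1{(r+1)(r+2)}=1$, equation \eqref{missing} and the Cauchy--Schwarz inequality give
\[
\|\eta_k-\omega_k\|^2\le4\gamma^2\sum_{p=1}^m\Big(\sum_{h\in H:\,i_h=p}\|g_h\|\Big)^2
\le4\gamma^2\sum_{h\in H}(r_h+1)(r_h+2)\|g_h\|^2 .
\]
Given the run through iteration $h$, the count $r_h$ is binomial with $k-h\le m$ trials and success probability $1/m$. So $(r_h+1)(r_h+2)=r_h(r_h-1)+4r_h+2$ has conditional mean at most $7$. Using $a_k\le2a_h$, we obtain
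\[
a_k^2\,\E\|\eta_k-\omega_k\|^2\le112\gamma^2\sum_{h\in H}a_h^2\,\E\|g_h\|^2 .
\]
Each $h$ lies in $H$ for at most $\tau+1$ values of $k$, so summing over $k$ completes the proof.\qed

\subsection{The Constant in the Iteration Count}\label{constant}
The appendix of \cite{ZQX} displays the explicit count $K=m\sqrt{2D/\epsilon}$ for the output $\eta_{K+1}$. Its final inequality and its bound on $\theta_k$ lead to the constant $8$ of Theorem~\ref{main}. The constant $2$ is a slip, as the following example shows.

Take $m=\tau=L=1$, $\eta_0=1$, exact gradients, and a fixed admissible $\gamma$. Let $N=K+1\to\infty$ and $c=1/(\gamma a_N^2)$. Let $\varphi(x)=x^2/2$ for $|x|\le c$ and $\varphi(x)=c|x|-c^2/2$ otherwise. With all inputs $g_k$ equal to $c$, Lemma~\ref{theta} gives, for $1\le k\le N$,
\[
\zeta_k=1-\frac{a_k^2}{a_N^2},\qquad
\eta_k=\frac1{a_k^2}\sum_{h=1}^ka_h\zeta_h=1-\frac{a_k^2}{2a_N^2}+\OM(1/N).
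\]
By \eqref{missing}, every $\omega_k$ is then at least $\frac12-o(1)>c$, so these inputs are the true gradients. Since $a_N\sim N/2$ and $D\to1/(2\gamma)$, we have $\varphi(\eta_N)\sim c/2\sim4D/K^2$. When $K=\sqrt{2D/\epsilon}$, the error is therefore asymptotic to $2\epsilon$.

\end{document}
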